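\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\Pic}{Pic}
\DeclareMathOperator{\dlog}{dlog}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Aff}{\mathbb{A}^1}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\alg}{\mathrm{alg}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
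\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}

\biboptions{sort&compress}
\begin{document}
\begin{frontmatter}
\title{Exact Algebraic Finite Difference Schemes, Theta Functions\\ and Port-Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nonstandard finite difference (NSFD) methods take their denominator functions from exact schemes, and every linear port-Hamiltonian (pH) system has such a scheme.
We determine which nonlinear systems have an exact \textit{algebraic} scheme. The scheme may be implicit, it may use any number of steps, and its coefficients may depend on the step size in any way.

The main theorem states that the samples of an analytic function satisfy a nontrivial polynomial recurrence for uncountably many step sizes if and only if the function is algebraic over the field generated by theta functions and their derivatives at polynomial arguments.
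This is an analogue of Weierstrass' addition theorem for recurrences of arbitrary length.
A rational vector field therefore has an exact algebraic scheme for all small step sizes precisely when its solutions are functions of this kind.

If the vector field has an equilibrium with a Hurwitz Jacobian, this happens precisely when its Poincar\'e--Dulac normalizing map is algebraic.
For mechanical pH systems with constant mass and damping matrices, a polynomial potential and such an equilibrium, only the linear systems remain.
\end{abstract}

\begin{keyword}
exact finite difference schemes \sep nonstandard finite difference \sep port-Hamiltonian systems \sep theta functions \sep addition theorems \sep differential Galois theory

\textit{2020 Mathematics Subject Classification:} 65L12, 65P10, 12H05, 14K25, 34M15, 39B32.
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

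A \textit{port-Hamiltonian (pH) system} with Hamiltonian $H$ and input $u$ has the form
\begin{equation}\label{eq:ph}
  \dot x=\bigl(J(x)-R(x)\bigr)\nabla H(x)+G(x)u,
  \qquad J=-J^\top,\quad R=R^\top\succeq0,
\end{equation}
see \cite{vanderSchaftJeltsema2014}.
Ehrhardt and Hoang \cite{EhrhardtHoang2026} discretize \eqref{eq:ph} by combining discrete gradients with the denominator functions of Mickens' \textit{nonstandard finite difference} (NSFD) method \cite{Mickens1994}.
For a linear system $\dot x=A_\ast x$ their matrix denominator gives
\begin{equation}\label{eq:linear}
  x_{n+1}-x_n=\tanh\bigl(\tfrac h2A_\ast\bigr)(x_n+x_{n+1}),
\end{equation}
and this scheme is \textit{exact}: the sampled solutions satisfy it without error.
For nonlinear systems the fitted denominators are exact only for a linearization.

The NSFD design rules were abstracted from exact schemes, so it is a basic question which equations have one.
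If arbitrary functions are admitted, every equation does, because the flow map is an exact scheme \cite{Mickens1994}; see also \cite{RodriguezWinternitz2004}.
The question has content for schemes built in the usual NSFD manner, with polynomial nonlocal terms and arbitrary functions of $h$ as coefficients. We call these schemes \textit{algebraic}.
Exact algebraic schemes have been found one family at a time.
Roeger \cite{Roeger2008}, Dang and Hoang \cite{DangHoang2018}, and Songolo and Bid\'egaray-Fesquet \cite{Songolo2024} treat linear systems;
Mickens \cite{Mickens1994} treats the logistic and other scalar equations;
and Potts \cite{Potts1982} treats the undamped Duffing oscillator by elliptic functions.

Two classical theories bear on short recurrences.
By Weierstrass' theorem, a function with an algebraic addition theorem is algebraic in $t$, in $\ee^{ct}$ or in $\wp(t)$ \cite{Phragmen1885}.
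Following Painlev\'e, Umemura \cite{Umemura1990} relates equations whose solutions depend rationally on the initial data to algebraic groups.
Longer recurrences admit further functions, such as $\ee^{t^2}$ and the Weierstrass function $\sigma$, whose samples are Somos sequences \cite{Hone2005}.
For recent work on solutions of differential equations that also satisfy difference equations, see Li and Scanlon \cite{LiScanlon2026}.
We know of no classification for recurrences of arbitrary length.

This work makes three contributions.
First, we give such a classification: an analytic function satisfies polynomial recurrences for uncountably many step sizes if and only if it is algebraic over theta functions and their derivatives at polynomial arguments (Theorem~\ref{thm:main}).
Second, we characterize the rational vector fields that have an exact algebraic scheme for all small $h$. Whenever there is one, there is also one whose coefficients do not depend on $h$ (Theorem~\ref{thm:systems}).
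Third, at an equilibrium with a Hurwitz Jacobian we show that additional steps gain nothing, and that an exact algebraic scheme exists if and only if the normalizing map is algebraic (Theorem~\ref{thm:sink}).
In the absence of resonances, the system then has the exact scheme \eqref{eq:linear} in algebraic coordinates.
We make no statement about transcendental step equations, or about exactness at only countably many step sizes.

The proof uses Kolchin's differential Galois theory \cite{Kolchin1973} and the Hrushovski--Sokolovi\'c classification of minimal types, as presented in \cite{HrushovskiItai2003, NaglooPillay2017}.
Its plan was suggested by the theorem of Host and Kra \cite{HostKra2005} and Ziegler \cite{Ziegler2007} that nilsystems govern the arithmetic progressions of an ergodic system. No ergodic theory is used.

Section~\ref{sec:theta} states the main theorem.
Sections~\ref{sec:shift} and~\ref{sec:models} provide the algebraic and geometric tools, and Sections~\ref{sec:reduction} and~\ref{sec:primitives} contain the proof.
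Systems are treated in Section~\ref{sec:systems} and model problems in Section~\ref{sec:examples}.

\section{Exact Recurrences and Theta Functions}\label{sec:theta}

\begin{definition}[Theta-algebraic functions]\label{def:theta}
Let $\Lambda\subset\C^g$ be a lattice such that $A=\C^g/\Lambda$ is an abelian variety.
A \textit{theta function} is an entire function $\theta\neq0$ on $\C^g$ with
\begin{equation}\label{eq:theta}
  \theta(z+\lambda)=\ee^{L_\lambda(z)+c_\lambda}\,\theta(z),\qquad\lambda\in\Lambda,
\end{equation}
where the $L_\lambda$ are linear forms and the $c_\lambda$ are constants.
Let $T$ be the field of meromorphic functions on $\C$ generated over $\C$ by all functions $(\partial^\alpha\theta)(P(t))$. Here $g$, $\Lambda$, $\theta$, the multi-index $\alpha$ and the polynomial map $P\colon\C\to\C^g$ are arbitrary.
A holomorphic function on a disc is \textit{theta-algebraic} if it is algebraic over $T$.
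\end{definition}

Since $\ee^z$ and $\ee^{z^2/2}$ satisfy \eqref{eq:theta}, the field $T$ contains $t$ and $\ee^{Q(t)}$ for every polynomial $Q$.
Theta functions embed $A$ in projective space, and every divisor on $A$ is the divisor of a quotient of theta functions \cite{BirkenhakeLange2004}.
In particular, $T$ contains the affine coordinates of every curve $\exp_A(P(t))$.
The field $T$ is invariant under translations of $t$, and its elements have finite order.

\begin{theorem}[Classification of exact recurrences]\label{thm:main}
For a holomorphic function $x$ on a disc, the following are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item For uncountably many $h\in\C$ there are an integer $k$ and a nonzero polynomial $W_h$ such that
\begin{equation}\label{eq:recurrence}
  W_h\bigl(x(t),x(t+h),\dots,x(t+kh)\bigr)=0
\end{equation}
on a nonempty open set of values of $t$.
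\item There are $k$ and a nonzero polynomial $W$, both independent of $h$, such that \eqref{eq:recurrence} holds with $W_h=W$ whenever $t$ and $t+kh$ lie in the disc.
\item The function $x$ is theta-algebraic.
\end{enumerate}
\end{theorem}

\begin{example}
The function $x=\ee^{t^2}$ satisfies $x(t+h)x(t-h)=\ee^{2h^2}x(t)^2$.
The identity
$\sigma(t+s)\sigma(t-s)=\sigma(t)^2\sigma(s)^2\bigl(\wp(s)-\wp(t)\bigr)$,
taken at $s=h$ and $s=2h$, gives a four-step recurrence for $\sigma$.
A dense set of step sizes would not suffice in (a). Indeed, $\exp(\ee^t)$ has infinite order, but it satisfies a recurrence whenever $\ee^h$ is rational.
\end{example}

We begin with the elementary direction.

\begin{lemma}[Recurrences for theta functions]\label{lem:sufficient}
For $x=(\partial^\alpha\theta)\circ P$, the functions $x(t+jh)$, $j\ge0$, of the two variables $t,h$ generate a field of finite transcendence degree over $\C$.
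\end{lemma}
\begin{proof}
Let $d=\deg P$. Then $P(t+jh)=\sum_{m=0}^d\binom jm z_m$, where $z_m$ is the $m$-th forward difference of $P$.
Regard $z_0,\dots,z_d$ first as independent variables, and write $\nu\cdot z=\sum\nu_mz_m$ for a nonzero vector $\nu$ of nonnegative integers.
The function field of $A^{d+1}$ contains the derivatives of $\log\theta$ of order at least two at $\nu\cdot z$.
Since $L_\lambda$ is additive in $\lambda$, it contains the components of $\nabla\log\theta(\nu\cdot z)-\sum\nu_m\nabla\log\theta(z_m)$.
By \eqref{eq:theta} it also contains
\begin{equation*}
  \frac{\theta(a+b+c)\,\theta(a)\,\theta(b)\,\theta(c)}{\theta(a+b)\,\theta(a+c)\,\theta(b+c)}
\end{equation*}
whenever $a,b,c$ have the form $\nu\cdot z$.
By induction on $\sum\nu_m$, all $(\partial^\alpha\theta)(\nu\cdot z)$ lie in the extension of this field generated by $\theta(z_m)$, $\nabla\theta(z_m)$ and $\theta(z_m+z_{m'})$.
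Let $N$ be the transcendence degree of this extension over $\C$.
Any $N+1$ of the entire functions $(\partial^\alpha\theta)(\nu\cdot z)$ satisfy a nontrivial polynomial relation with constant coefficients. It remains valid when the differences of $P$ are substituted for the $z_m$.
\end{proof}

\section{Shifted Differential Fields}\label{sec:shift}

\subsection{Formal Shifts}
We may assume that the disc is centered at $0$.
Let $(\cK,\partial)$ be a differential closure of the field of meromorphic germs at $0$. Its constant field is $\C$.
Let $\cT$ be the algebraic closure of $T$ in $\cK$. All subfields below contain $\C$.

For a differential subfield $F$, write $F\{h\}=\bigcup_eF((h^{1/e}))$ for the field of Puiseux series. It is algebraically closed if $F$ is.
On $\cK\{h\}$ we have the commuting derivations $\partial$, acting on coefficients, and $\partial_h$. Their common constants are $\C$.
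We set
\begin{equation*}
  x^{[j]}=\ee^{jh\partial}x=\sum_{m\ge0}\frac{(jh)^m}{m!}\,\partial^mx,\qquad
  \delta_j=\partial_h-j\partial,\qquad \omega_j=\dd t+j\,\dd h .
\end{equation*}
The map $x\mapsto x^{[j]}$ embeds the differential field $\cK$ in $(\cK\{h\},\partial)$. It is the formal version of $x(t+jh)$.
With $\dd g=\partial g\,\dd t+\partial_hg\,\dd h$ we have $\dd x^{[j]}=(\partial x)^{[j]}\omega_j$ and $\delta_jx^{[j]}=0$.

\begin{lemma}[Independence of shifts]\label{lem:shifts}
Let $F\subseteq\cK$ be an algebraically closed differential subfield.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item For $i\ne j$, the fields $\cK^{[i]}$ and $\cK^{[j]}$ are linearly disjoint over $\C$.
\item If elements of $\cK$ are algebraically independent over $F$, their $j$-th shifts are algebraically independent over $F\{h\}$.
\item The kernel of $\delta_j$ in $F\{h\}$ is $F^{[j]}$.
\end{enumerate}
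\end{lemma}
\begin{proof}
(a) The derivation $\delta_i$ vanishes on $\cK^{[i]}$ and equals $(j-i)\partial$ on $\cK^{[j]}$.
Elements of $\cK^{[j]}$ that are linearly independent over $\C$ thus have a nonzero Wronskian for $\delta_i$. Hence they are linearly independent over $\cK^{[i]}$.

(b), (c) The automorphism $\ee^{-jh\partial}$ of $\cK\{h\}$ preserves $F\{h\}$ and transforms $\delta_j$ into $\partial_h$.
We may therefore take $j=0$, and both claims follow by comparing powers of $h$.
\end{proof}

We now define
\begin{equation*}
  \cE=\bigl\{x\in\cK:\ \trdeg_\C\C(x^{[0]},x^{[1]},x^{[2]},\dots)<\infty\bigr\}.
\end{equation*}
Membership in $\cE$ depends only on the isomorphism class over $\C$ of the differential field $\C\langle x\rangle$ with its generator $x$.

\begin{lemma}\label{lem:E}
The set $\cE$ is an algebraically closed differential field containing $\cT$, and its elements are differentially algebraic over $\C$.
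It contains every function that satisfies condition (a) of Theorem~\ref{thm:main}.
\end{lemma}
\begin{proof}
Clearly $\cE$ is an algebraically closed field, and it contains $\cT$ by Lemma~\ref{lem:sufficient}.
If all shifts of $x$ are algebraic over finitely many of them, then all shifts of $\partial x$ are algebraic over these and their first derivatives. Thus $\partial\cE\subseteq\cE$.

For $x\in\cE$ and large $N$, the difference quotients $h^{-m}(\ee^{h\partial}-1)^mx=\partial^mx+O(h)$, $0\le m\le N$, are algebraically dependent over $\C(h)$.
Normalizing the relation and setting $h=0$ gives a nontrivial differential equation for $x$.

Now assume (a). One pair $(k,\deg W_h)=(k,d)$ occurs for uncountably many $h$.
Consider the Wronskian in $t$ of the monomials of degree at most $d$ in $x(t),\dots,x(t+kh)$.
It is holomorphic on the convex set of $(t,h)$ for which $t$ and $t+kh$ lie in the disc. It vanishes on uncountably many slices $h=\mathrm{const}$, and hence identically.
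Expanding at $h=0$, we see that $x^{[0]},\dots,x^{[k]}$ are algebraically dependent over $\C((h))$, and so over a finitely generated extension $C_1\subset\C((h))$ of $\C$.
Thus some $x^{[m]}$ is algebraic over $C_1(x^{[0]},\dots,x^{[m-1]})$.
The automorphism $\ee^{h\partial}$ fixes $C_1$, so by induction every later shift is algebraic over the same field.
\end{proof}

A holomorphic function in $\cE$ satisfies condition (b), and (b) implies (a).
Theorem~\ref{thm:main} is therefore a consequence of the equality
\begin{equation}\label{eq:goal}
  \cE=\cT .
\end{equation}

\subsection{Results from Differential Algebra}
Let $\G$ be a complex algebraic group. We write $\ell(w)$ for the logarithmic derivative of a point $w$ of $\G$ with respect to $\partial$. We write $\dlog w$ for the corresponding form in $\dd t$ and $\dd h$.
The point $w$ is a \textit{$\G$-primitive} over $F$ if its logarithmic derivatives lie in $\Lie\G\otimes F$.
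We use the following known results. Types are taken in the theory of differentially closed fields of characteristic zero with one derivation.

\begin{enumerate}[label=(F\arabic*),leftmargin=2.8em]
\item Suppose that all fields have constants $\C$; several commuting derivations are allowed.
A $\G$-primitive $w$ generates a strongly normal extension $F(w)/F$. Its Galois group is a closed subgroup of $\G$ of dimension $\trdeg_FF(w)$, it acts on $w$ by translations, and the Galois correspondence holds.
If $F$ is algebraically closed, every strongly normal extension of $F$ has a connected Galois group and is generated by a primitive of that group \cite[Ch.~VI]{Kolchin1973}.

\item Let $F\subset\cK$ be an algebraically closed differential field, and let $x\in\cK\setminus F$ be differentially algebraic.
Then $F\langle x\rangle^{\alg}$ contains a tuple $y$, not contained in $F$, whose type over $F$ is either internal to the constants, or minimal and locally modular \cite{MoosaPillay2014, PillayZiegler2003}.
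In the first case, finitely many realizations of this type in $\cK$ generate a strongly normal extension of $F$ \cite{Poizat1983}.

\item A minimal locally modular type over such a field $F$ is orthogonal to the constants.
It is either trivial, or nonorthogonal to the Manin kernel of a simple abelian variety over $F$ that is not isogenous to one defined over the constants.
Two such Manin kernels are nonorthogonal only if the abelian varieties are isogenous.
These results are due to Hrushovski and Sokolovi\'c; see \cite{HrushovskiItai2003, NaglooPillay2017}.

\item Over an algebraically closed base, realizations of pairwise orthogonal types are independent. So are pairwise independent realizations of trivial minimal types \cite{Pillay1996}.
\end{enumerate}

\section{Geometric Models of the Theta Field}\label{sec:models}

A variety with a regular vector field is called \textit{minimal} if it has no nonempty proper Zariski closed invariant subset.
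We write $A^\natural$ for the universal extension of an abelian variety $A$ by a vector group. It satisfies
\begin{equation}\label{eq:natural}
  H^0(A^\natural,\cO)=\C,\qquad H^1(A^\natural,\cO)=0,
\end{equation}
see \cite{Brion2013}.

\begin{definition}[Theta model]\label{def:model}
A \textit{theta model} is a smooth irreducible complex variety $Y$ with a regular vector field $v$ and an integral curve $b\colon\C\to Y$ such that:
\begin{enumerate}[label=(T\arabic*),leftmargin=2.8em]
\item $Y$ is a principal bundle under a torus $S$ over $Y_0=\Aff\times E$, where the commutative algebraic group $E$ is an extension of an abelian variety $A$ by a vector group;
\item $v$ is $S$-invariant and projects to $\partial_t+p(t)$ with a polynomial $p\colon\C\to\Lie E$, and the $\Aff$-coordinate of $b(t)$ is $t$;
\item $Y$ is minimal;
\item $r\circ b\in\cT$ for every $r\in\C(Y)$.
\end{enumerate}
\end{definition}

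By (T3) the curve $b$ is Zariski dense. We use it to identify $(\C(Y),v)$ with a differential subfield of $\cT$.
The image of $b$ in $A$ is $\exp_A(P(t))$ for a polynomial $P$.
If $m\in\C(Y)^\times$ is a weight vector for $S$, then $vm/m\in\C(Y_0)$.
Hence $\C(Y)$ arises from $\C$ by adjoining $t$, an $E$-primitive and finitely many $\G_m$-primitives.

The group $E$ has no quotient $\G_a$. Otherwise the coordinate of this quotient, minus a polynomial in $t$, would be a first integral, contrary to (T3).
Thus $E$ is a quotient of $A^\natural$, and $\cO(Y_0)=\C[t]$.

\begin{lemma}[Orbit closures]\label{lem:closure}
Let $X\to X'$ be a principal bundle under a commutative algebraic group $\G$. Let $X$ carry a $\G$-invariant regular vector field, and suppose that $X'$ is smooth and minimal for the projected field.
Then the Zariski closure of every integral curve in $X$ is minimal, and it is a principal bundle over $X'$ under a closed subgroup of $\G$.
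\end{lemma}
\begin{proof}
Let $Z$ be a minimal nonempty closed invariant subset of $X$.
Its image in $X'$ is constructible and invariant under the local flow, hence dense.
The complement of the image has a proper invariant closure, so it is empty.
The translates of $Z$ therefore cover $X$. Being minimal, any two of them are equal or disjoint.
Hence the fibers of $Z\to X'$ are the orbits of the stabilizer of $Z$, and each integral curve is dense in one translate.
\end{proof}

\begin{lemma}[Existence of models]\label{lem:models}
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item Every finite subset of $\cT$ is algebraic over $\C(Y)$ for some theta model $Y$.
\item A connected finite \'etale cover of a theta model, with any lift of $b$, is a theta model.
\item Let $\widehat P\colon\C\to\Lie A^\natural$ be polynomial. A rational function on $\Aff\times A^\natural$ that is regular at some point of the curve $(t,\exp\widehat P(t))$ restricts on this curve to an element of $T$.
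\end{enumerate}
\end{lemma}
\begin{proof}
(a) Taking products of abelian varieties, it suffices to consider the derivatives of theta functions $\theta_1,\dots,\theta_r$ for one lattice $\Lambda\subset\C^g$ along one polynomial $P$.
Let $L_{\nu\lambda}$, $c_{\nu\lambda}$ be the data in \eqref{eq:theta} for $\theta_\nu$.
We let $\Lambda$ act on the points $(z,\eta,m)$ of $\C^g\times((\C^g)^\ast)^r\times(\C^\times)^r$ by
\begin{equation*}
  (z,\eta_\nu,m_\nu)\longmapsto
  \bigl(z+\lambda,\ \eta_\nu+L_{\nu\lambda},\ m_\nu\,\ee^{L_{\nu\lambda}(z)+c_{\nu\lambda}}\bigr).
\end{equation*}
The quotient $X$ is a principal $\G_a^{gr}\times\G_m^r$-bundle over $\C^g/\Lambda$, and it is algebraic by GAGA.
Forgetting $m$ makes it a torus bundle over an extension $E_1$ of $\C^g/\Lambda$ by a vector group.
The functions $m_\nu^{-1}(\partial_z-\eta_\nu)^\alpha\theta_\nu(z)$ and the vector field
\begin{equation*}
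  \dot t=1,\qquad \dot z=P'(t),\qquad \dot\eta_\nu=0,\qquad \dot m_\nu=m_\nu\,\eta_\nu(P'(t))
\end{equation*}
are $\Lambda$-invariant. They are polynomial in $t$, $\eta$ and $m^{\pm1}$, so by GAGA they are regular on $\Aff\times X$.
The curve $b(t)=(t,P(t),0,1)$ is an integral curve, and on it these functions equal $(\partial^\alpha\theta_\nu)(P(t))$.
Let $Y$ be the Zariski closure of $b$.

By Lemma~\ref{lem:closure}, the closure of the image of $b$ in $\Aff\times E_1$ is a principal bundle over $\Aff$ under a subgroup $E$. This subgroup is connected, since $\Aff$ is simply connected.
The closure is the preimage of the graph of a morphism $\Aff\to E_1/E$.
Such a morphism is a constant plus a polynomial map into the vector part, and it lifts to a map of the same form into $E_1$.
Subtracting the lift identifies the closure with $\Aff\times E$, with a vector field as in (T2).
By Lemma~\ref{lem:closure} again, $Y$ is minimal and is a principal bundle over $\Aff\times E$ under a diagonalizable group, with identity component $S$ say.
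Then $Y/S$ is a connected finite \'etale cover of $\Aff\times E$. Every such cover has the form $\Aff\times E'$ for an isogeny $E'\to E$. This proves (T1)--(T3).

Near any point of $\C^g/\Lambda$ there is a quotient $\vartheta_\nu$ of theta functions that has the same multipliers as $\theta_\nu$ and is finite and nonzero at that point.
Then $\eta_\nu-\nabla\log\vartheta_\nu$ and $m_\nu/\vartheta_\nu$ are algebraic fiber coordinates.
Regular functions on the base near that point are quotients of theta functions with nonvanishing denominator.
All these functions restrict to elements of $T$ when $z$ and $\eta$ are polynomials in $t$ and $m=1$. This proves (T4).

(b) Let $\Gamma\subset\pi_1(Y)$ be the subgroup that defines the cover.
Its image in $\pi_1(Y_0)$ defines a cover $\Aff\times E'$ of $Y_0$, and its preimage in $\pi_1(S)$ defines an isogeny $S'\to S$.
The action of $S'$ lifts and makes the cover a principal $S'$-bundle over $\Aff\times E'$. The vector field lifts as well.
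A nonempty closed invariant subset of the cover maps onto $Y$, so it has full dimension. Finally, (T4) is inherited by algebraic extensions.

(c) For $r=1$ and a theta function with ample divisor, the group $E_1$ is $A^\natural$. The last paragraph of (a) applies.
\end{proof}

\section{Reduction to Commutative Groups}\label{sec:reduction}

For a theta model $Y$ and $k\ge1$ we put
\begin{equation*}
  F=\C(Y)^{\alg},\qquad
  \cB=\bigl(F^{[0]}F^{[1]}\cdots F^{[k]}\bigr)^{\alg}\subseteq F\{h\},\qquad
  \cB_{ij}=\bigl(F^{[i]}F^{[j]}\bigr)^{\alg}.
\end{equation*}
By the description of $\C(Y)$ in Section~\ref{sec:models}, these fields have the following \textit{tower property}: $\cB$ arises from $\cB_{ij}$ by adjoining primitives of commutative groups and algebraic elements.

\begin{proposition}[A linear relation between shifts]\label{prop:reduction}
Suppose that $\cE\ne\cT$.
Then there are a theta model $Y$, an integer $k\ge1$, a group $\G$ that is $\G_a$, $\G_m$ or a simple complex abelian variety, and a point $w\in\G(\cK)\setminus\G(\cT)$ such that
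\begin{equation}\label{eq:relation}
  a:=\ell(w)\in\Lie\G\otimes F,\qquad
  g:=\sum_{j=0}^kc_j\,w^{[j]}\in\G(\cB).
\end{equation}
Here $\G$ is written additively, and the $c_j$ are endomorphisms of $\G$, not all zero.
\end{proposition}
\begin{proof}
We apply (F2) over $\cT$ to an element of $\cE\setminus\cT$. By Lemma~\ref{lem:E}, the resulting tuple $y$ lies in $\cE$.

\textit{The locally modular case does not occur.}
Suppose that the type of $y$ is minimal and locally modular. Choose $Y$ so that this type is based on $F$.
By Lemma~\ref{lem:shifts}(b), each $y^{[j]}$ realizes a minimal locally modular type over $\cB$, based on $F^{[j]}$.
Since $y$ lies in $\cE$, the tuples $y^{[0]},\dots,y^{[k]}$ are dependent over $\cB$ for large $k$.

Assume first that the type is nontrivial, and let $A_1$ be the abelian variety over $F$ given by (F3).
By (F4) two of the shifted types are nonorthogonal. Hence $A_1^{[i]}$ and $A_1^{[j]}$ are isogenous for some $i\ne j$.
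Their fields of definition are linearly disjoint over $\C$ by Lemma~\ref{lem:shifts}(a).
We can therefore specialize the parameters of $A_1^{[j]}$ to a general complex point while keeping $A_1^{[i]}$ fixed.
This makes $A_1^{[i]}$, and so $A_1$, isogenous to a complex abelian variety, contrary to (F3).

Assume now that the type is trivial. By Lemma~\ref{lem:shifts}(a), $y^{[i]}$ and $y^{[j]}$ are independent over $\cB_{ij}$.
Their types are orthogonal to the constants, whereas primitives are internal to the constants.
By the tower property they remain independent over $\cB$.
By (F4) all the shifts are then independent over $\cB$, which is a contradiction.

\textit{The internal case.}
By (F2), conjugates of $y$ generate a nontrivial strongly normal extension of $\cT$. It lies in $\cE$.
Its Galois group is connected, so by Chevalley's structure theorem it has a quotient $\G$ that is $\G_a$, $\G_m$, a simple abelian variety or a noncommutative simple linear group.
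By (F1) there is a primitive $w\in\G(\cE)$ over $\cT$ that is generic in $\G$ over $\cT$.
Choose $Y$ with $\ell(w)\in\Lie\G\otimes F$.

From now on we use both derivations.
We have $\dlog w^{[j]}=\ell(w)^{[j]}\omega_j$, so $(w^{[0]},\dots,w^{[k]})$ is a primitive over $\cB$. Let $\Gamma\subseteq\G^{k+1}$ be its Galois group.
Since $w\in\G(\cE)$, the subgroup $\Gamma$ is proper for large $k$.

Suppose that $\G$ is noncommutative.
By Lemma~\ref{lem:shifts}(a), the pair $(w^{[i]},w^{[j]})$ has Galois group $\G\times\G$ over $\cB_{ij}$.
This group is connected and perfect. It is therefore unchanged by algebraic extensions of the base and by extensions with a commutative Galois group.
By the tower property, $\Gamma$ maps onto every product of two factors.
A subgroup of a product of perfect groups with this property is the whole product (the Goursat--Ribet lemma \cite{Ribet1976}), a contradiction.

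Thus $\G$ is one of the three commutative groups.
In each case a proper closed subgroup of $\G^{k+1}$ lies in the kernel of a nonzero homomorphism $(c_0,\dots,c_k)\colon\G^{k+1}\to\G$.
The point $\sum c_jw^{[j]}$ is fixed by $\Gamma$, which gives \eqref{eq:relation}.
\end{proof}

\section{Primitives with Dependent Shifts}\label{sec:primitives}

We now show that the situation of Proposition~\ref{prop:reduction} cannot arise.
The reason is that a singularity of $w(t+jh)$ lies on a line $t+jh=\mathrm{const}$, and the other shifts, being singular on lines of other slopes, cannot cancel it.

\begin{proposition}[No new primitives]\label{prop:key}
Let $Y$, $k$, $\G$ and $c_0,\dots,c_k$ be as in Proposition~\ref{prop:reduction}. Then every $w\in\G(\cK)$ that satisfies \eqref{eq:relation} lies in $\G(\cT)$.
\end{proposition}
\begin{proof}
Fix $j$ with $c_j\neq0$. Then $c_j$ is an isogeny, and it acts invertibly on $\Lie\G$.
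By \eqref{eq:relation},
\begin{equation}\label{eq:dlog}
  \dlog g=\sum_{i=0}^kc_i\,a^{[i]}\,\omega_i .
\end{equation}
We may replace $w$ by $Nw+w_1$ with an integer $N\ge1$ and $w_1\in\G(F)$. This affects neither the hypothesis nor the conclusion.

Let $D$ be a prime divisor of $Y$, and let $\kappa$ be the algebraic closure of $\C(D)$.
By minimality, $v$ is not tangent to $D$. Hence the Taylor map $r\mapsto\sum_m(v^mr)|_D\,s^m/m!$ extends to an embedding
\begin{equation}\label{eq:flowbox}
  \varepsilon\colon\C(Y)\longrightarrow\kappa((s)).
\end{equation}
It transforms $v$ into $\dd/\dd s$ and the order along $D$ into the order in $s$. We write $s_i=s+ih$.

\smallskip
\textit{Step 1: we may assume that $a\in\Lie\G\otimes\C(Y)$.}
Let $F_1$ be a finite Galois extension of $\C(Y)$ that contains the coordinates of $a$.
Extend $\varepsilon$ to an embedding $F_1\to\kappa((s^{1/e}))$.
Multiplication of $s^{1/e}$ by a primitive $e$-th root of unity $\zeta$ induces a generator $\iota$ of an inertia group over $D$, and every inertia group over $D$ arises in this way.

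Applied to coefficients, $\varepsilon$ sends $x^{[i]}$ to $\varepsilon(x)(s_i)$ for $x\in F_1$.
It thus embeds $F_1^{[0]}\cdots F_1^{[k]}$ in the field
\begin{equation*}
  \operatorname{Frac}\bigl(\kappa[[s,h]]\bigr)\bigl(s_0^{1/e},\dots,s_k^{1/e}\bigr),
\end{equation*}
where the roots are expanded in powers of $h$.
The $s_i$ are pairwise nonassociate primes of $\kappa[[s,h]]$.
By Kummer theory, this field has an automorphism over $\kappa[[s,h]]$ that multiplies $s_j^{1/e}$ by $\zeta$ and fixes the other roots.
It acts as $\iota$ on $F_1^{[j]}$ and trivially on the other $F_1^{[i]}$.
Extend its restriction to an automorphism $\tilde\iota$ of $\cB$. This automorphism commutes with both derivations, so \eqref{eq:dlog} gives
\begin{equation*}
  \dlog(\tilde\iota g-g)=c_j(\iota a-a)^{[j]}\,\omega_j .
\end{equation*}
Thus $\delta_j$ annihilates the point $\tilde\iota g-g$, and Lemma~\ref{lem:shifts}(c) shows that it lies in $\G(F^{[j]})$.
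Since $c_j$ is surjective on $\G(F)$, it follows that $\iota a-a\in\ell(\G(F))$.

The elements of the Galois group with this property form a subgroup. It contains the group $I$ generated by all inertia groups over all $D$.
Therefore $|I|\,a$ differs from $\sum_{\gamma\in I}\gamma a$ by an element of $\ell(\G(F))$, and we may assume that $I$ fixes $a$.
By purity of the branch locus, the fixed field of $I$ is the function field of a finite \'etale cover of $Y$.
By Lemma~\ref{lem:models}(b) we may replace $Y$ by this cover. The fields $F$ and $\cB$ do not change.

\smallskip
\textit{Step 2: the poles of $a$.}
Use \eqref{eq:flowbox} and write $\kappa[[s,h]]=\kappa[[h]][[s_j]]$.
This embeds $\cB$ in the field of Puiseux series in $s_j$ over $\kappa((h))^{\alg}$, with $\partial=\dd/\dd s_j$.
For $i\neq j$ the element $s_i=s_j+(i-j)h$ is a unit, so $a^{[i]}$ has no pole.
By \eqref{eq:dlog}, $c_j\,\varepsilon(a)(s_j)$ and $\ell(g)$ have the same polar part.

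The derivative of a Puiseux series has no term $s_j^{-1}$.
Its logarithmic derivative is a rational multiple of $s_j^{-1}$ plus terms of higher order.
For a point of an abelian variety, which extends over the valuation ring by properness, $\ell(g)$ has order greater than $-1$.
Since $\varepsilon(a)$ has integer exponents, we obtain along every $D$:
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item if $\G$ is an abelian variety, $a$ has no pole;
\item if $\G=\G_m$, then $\varepsilon(a)=n_D/s+O(1)$ with $n_D\in\mathbb{Q}$;
\item if $\G=\G_a$, then $\varepsilon(a)$ has a primitive $w_D\in\kappa((s))$.
\end{enumerate}

\smallskip
\textit{Step 3: abelian varieties and $\G_m$.}
In case (i), $a$ is regular on $Y$. Thus $a\circ b$ is entire, and $w=\exp_\G u$ with an entire map $u$.

In case (ii), we pass to a power of $w$ so that all $n_D$ are integers. Put $\Delta=\sum n_DD$.
For each local equation $\rho$ of $\Delta$, the function $a-v\rho/\rho$ is regular.
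The projection $\pi\colon Y\to A$ is a torus bundle followed by a bundle of affine spaces, so $\Pic A\to\Pic Y$ is onto.
Hence $\Delta=\operatorname{div}r+\pi^\ast\Delta'$, where $r\in\C(Y)$ and $\Delta'$ is the divisor of a quotient $\vartheta$ of theta functions.
It follows that
\begin{equation*}
  w=r(b(t))\,\vartheta(P(t))\,\ee^{u(t)}
\end{equation*}
with $u$ entire, where $\pi\circ b=\exp_AP$. The first two factors lie in $\cT$.

In both cases it remains to show that $u$ is a polynomial.
Put $U(t,h)=\sum_ic_iu(t+ih)$.
By \eqref{eq:relation}, the coordinates of $\exp_\G U$ are algebraic over the field generated by the functions $x(t+ih)$ with $x\in T$.
For all but countably many $h$, these equations specialize to nontrivial equations over $T$.
A meromorphic function that is algebraic over functions of finite order has finite order.
A curve $\exp_\G U(\cdot,h)$ of finite order in $\G_m$ or in an abelian variety has a polynomial lift $U(\cdot,h)$; for both facts see \cite{NoguchiWinkelmann2014}.
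One degree bound holds for uncountably many $h$, so $\partial_t^NU=0$ identically for some $N$.
Applying $\prod_{i\neq j}\delta_i$ removes all terms but one and leaves $c_ju^{(N+k)}=0$.
Hence $u$ is a polynomial, and $w\in\G(\cT)$.

\smallskip
\textit{Step 4: removing the poles for $\G_a$.}
Let $O\subseteq Y$ be a nonempty affine open set.
Consider the $\alpha\in\cO(O)$ for which there is a $\beta\in\C(Y)$ such that $\alpha w_D+\beta$ has no pole, for every prime divisor $D$ meeting $O$.
They form an ideal. It is nonzero because only finitely many $w_D$ have a pole.
It is stable under $v$, because
\begin{equation*}
  v(\alpha w_D+\beta)=(v\alpha)\,w_D+(\alpha a+v\beta).
\end{equation*}
The closure of its zero set is a proper invariant subset of $Y$, hence empty. Thus the ideal contains $1$.

Cover $Y$ by the preimages $O_\mu$ of finitely many affine open subsets of $Y_0$, and let $\beta_\mu$ correspond to $\alpha=1$ on $O_\mu$. Then
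\begin{equation}\label{eq:cocycle}
  a_\mu:=a+v\beta_\mu\in\cO(O_\mu),\qquad
  \beta_{\mu\nu}:=\beta_\mu-\beta_\nu\in\cO(O_\mu\cap O_\nu),\qquad
  a_\mu-a_\nu=v\beta_{\mu\nu}.
\end{equation}
Replacing $w$ by $w+\beta_1$, we may assume that $a=a_1$.
Each function in \eqref{eq:cocycle} is a finite sum of weight vectors for $S$, and $v$ preserves weights.
Write $a=\sum_\chi a^\chi$. We show that each $a^\chi$ has a primitive in $\cT$.

\smallskip
\textit{Step 5: nonzero weights.}
Let $\cB_1$ and $\cB_0$ be the fields generated by the shifts of index $0,\dots,k$ of $\C(Y)$ and of $\C(Y_0)$, respectively.
Taking a normalized trace of $g$, we see that
\begin{equation}\label{eq:weights}
  \sum_{i,\chi}c_i\,(a^\chi)^{[i]}\,\omega_i\in\dd\cB_1 .
\end{equation}
The extension $\cB_1/\cB_0$ is generated by $\G_m$-primitives, and each nonzero $(a^\chi)^{[i]}$ is an eigenvector of its Galois group.

Let $\chi\ne0$ and $a^\chi\neq0$.
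Suppose that $(a^\chi)^{[j]}$ has the same eigencharacter as a nonzero term $(a^{\chi'})^{[i]}$ with $(i,\chi')\neq(j,\chi)$. Then their quotient $\rho$ lies in $\cB_0$.
Choose $l\neq j$ with $i\in\{j,l\}$, and put $C_2=\C(Y_0)^{[j]}\,\C(Y_0)^{[l]}$.
By Lemma~\ref{lem:shifts}(a), $\rho$ is a rational function on $Y\times Y$ of nonzero weight for $S\times S$.
It is therefore a transcendental $\G_m$-primitive over $C_2$, and $C_2(\rho)/C_2$ has Galois group $\G_m$.
On the other hand $C_2$ contains $t$ and $h$, so $\cB_0/C_2$ is generated by an $E^{k+1}$-primitive.
Thus $\G_m$ is a quotient of a closed subgroup of $E^{k+1}$. This is impossible, since $E$ is an extension of an abelian variety by a vector group.

The space $\dd\cB_1$ is stable under the Galois group, so it contains each eigencomponent of \eqref{eq:weights}.
Hence $(a^\chi)^{[j]}\omega_j=\dd g_\chi$ for some $g_\chi\in\cB_1$.
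Then $\delta_jg_\chi=0$, and Lemma~\ref{lem:shifts}(c) gives $a^\chi\in\partial F$.

\smallskip
\textit{Step 6: weight zero.}
The components $a_\mu^0$ and $\beta_{\mu\nu}^0$ satisfy \eqref{eq:cocycle} on $Y_0$.
Pull them back along the surjection $\Aff\times A^\natural\to Y_0$.
Lift $p$ to a polynomial with values in $\Lie A^\natural$. This gives a lift $\hat v$ of the vector field and a lift $\hat b$ of the curve.
By \eqref{eq:natural}, $\beta_{\mu\nu}^0=\gamma_\mu-\gamma_\nu$ with regular functions $\gamma_\mu$.
The functions $a_\mu^0-\hat v\gamma_\mu$ glue to a global regular function, which by \eqref{eq:natural} is a polynomial in $t$.
Therefore $a^0$ is the derivative of $\gamma_1\circ\hat b$ plus a polynomial, and $\gamma_1\circ\hat b\in T$ by Lemma~\ref{lem:models}(c).

Together with Step 5 this gives $a\in\partial\cT$. Since the constants of $\cK$ are $\C$, we conclude that $w\in\cT$.
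\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:reduction} and~\ref{prop:key} give \eqref{eq:goal}. The theorem follows from Lemma~\ref{lem:E}.
\end{proof}

\begin{remark}[The Rochberg--Rubel equation]
Let $f$ and $g$ be nonzero entire functions with $f(u+v)g(u-v)=\sum_{l=1}^r\varphi_l(u)\psi_l(v)$, as in \cite{RochbergRubel1992}. Then
\begin{equation*}
  \det\bigl[f(t+(i+j)h)\,g(s+(i-j)h)\bigr]_{i,j=0}^r=0 .
\end{equation*}
For each $h$ and general $s$, the coefficient of $f(t+rh)^{r+1}$ is nonzero.
By Theorem~\ref{thm:main}, $f$ is theta-algebraic, whatever the rank $r$.
\end{remark}

\section{Exact Schemes for Port-Hamiltonian Systems}\label{sec:systems}

Let $\dot x=f(x)$ be a system in $n$ variables, where $f$ is rational with real or complex coefficients. Let $\Phi_t$ be its local holomorphic flow.
This includes \eqref{eq:ph} with rational $H$, $J$, $R$, $G$ and a constant input.

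\subsection{General Systems}

\begin{definition}[Exact algebraic scheme]\label{def:scheme}
The system has an \textit{exact algebraic $k$-step scheme} if there is a ball of initial values on which, for all sufficiently small $h>0$, the components of $\Phi_{kh}$ are algebraic over the field generated by the components of $\Phi_0,\Phi_h,\dots,\Phi_{(k-1)h}$.
\end{definition}

The condition holds whenever the exact value $\Phi_{kh}(x)$ is an isolated solution of step equations that are polynomial in the new state and the $k$ previous states.
The coefficients may be arbitrary functions of $h$, so scalar and matrix denominators are included.

\begin{theorem}[Existence of exact algebraic schemes]\label{thm:systems}
Let $f$ be rational, and let $K_0$ be the field generated over $\mathbb{Q}$ by its coefficients. The following are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item The system has an exact algebraic $k$-step scheme for some $k$.
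\item For each component $x_i$ there are $N$ and a nonzero polynomial $W_i$ such that
$W_i(x_i(t),\dots,x_i(t+Nh))=0$ for all solutions and all small $h$.
\item All components of all solutions are theta-algebraic.
\item There is a solution with theta-algebraic components whose initial coordinates are algebraically independent over $K_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (a). Composing repeatedly with $\Phi_h$ shows that, for small $h$, the maps $\Ph_0,\dots,\Phi_{nkh}$ generate a field of transcendence degree at most $nk$.
The $nk+1$ values of each component therefore satisfy a nontrivial polynomial relation.
The ball contains a point that is generic over the countable field $K_0$, and Theorem~\ref{thm:main} gives (d).

Assume (d), and let $\xi$ be the initial value.
Since $\cT\subseteq\cE$, the power series $x_i(jh)$, $j\ge0$, generate a field of finite transcendence degree over $\C$.
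Their coefficients lie in $K_0(\xi)$. A linear dependence over $\C$ between such series implies one over $K_0(\xi)$.
The transcendence degree is thus finite over $K_0(\xi)$, and hence over $K_0$.
We obtain a relation $W_i(x_i(0),\dots,x_i(Nh))=0$ with coefficients in $K_0$.
Its Taylor coefficients in $h$ are rational functions over $K_0$ that vanish at $\xi$. They vanish identically, which proves (b).

Statement (b) implies (c) by Theorem~\ref{thm:main}, and (c) implies (d).
Finally, assume (b). For each $i$ and each small $h$, the $i$-th component of some $\Phi_{mh}$ with $m\le N$ is algebraic over the preceding ones.
Composition with $\Phi_{(k-m)h}$, where $k$ is the largest of the numbers $N$, gives (a).
\end{proof}

Theorem~\ref{thm:main} concerns one solution at a time.
Hence the class of systems does not grow if the denominators are also allowed to depend on the trajectory, for instance through its energy.

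\subsection{Dissipative Systems}
Let $x^\ast$ be an equilibrium whose Jacobian $A_\ast$ is Hurwitz, with eigenvalues $\lambda_1,\dots,\lambda_n$.
For \eqref{eq:ph} with $u=0$, this is the case at a nondegenerate minimum of $H$ at which every linear mode is damped.
By the Poincar\'e--Dulac theorem \cite{Arnold1988}, there is a local biholomorphism $\psi$ with $\psi(0)=x^\ast$ and
\begin{equation}\label{eq:PD}
  \Phi_t\circ\psi=\psi\circ N_t .
\end{equation}
Here $N_t$ is the flow of the polynomial normal form. It consists of polynomial automorphisms, and the $i$-th component of $N_t(\xi)$ is $\ee^{\lambda_it}$ times a polynomial in $(t,\xi)$.
Without resonances $N_t$ is linear.

Let $\cP$ be the field generated by $t$ and all $\ee^{ct}$, $c\in\C$.

\begin{lemma}\label{lem:intersection}
Let $L$ be an algebraically closed differential field with $\cP\subseteq L\subseteq\cK$.
Suppose that $L$ contains no $\ee^{Q}$ with a polynomial $Q$ of degree at least two. Suppose also that no curve $\exp_A P$ in a complex abelian variety, with a nonconstant polynomial $P$, has its coordinates in $L$.
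Then $L\cap\cT=\cP^{\alg}$.
\end{lemma}
\begin{proof}
Let $Y$ be a theta model, and let $b_0$ be the $E$-component of $b$.
Let $E'\subseteq E$ be the Galois group of $L(b_0)/L$.
If $E'\neq E$, then $E/E'$ has a nontrivial abelian quotient, because $E$ has no vector quotient. The image of $b_0$ in it is defined over $L$ and nonconstant, contrary to the hypothesis.
Hence $b_0$ is generic in $E$ over $L$.

Let $S'\subseteq S$ be the Galois group of $L(b)/L(b_0)$, and let $\chi$ be a character of $S$ that is trivial on $S'$.
A nonzero $m\in\C(Y)$ of weight $\chi$ then equals $r(b_0)$ for some $r\in L(E)$.
Consider the fiber of $Y$ over the $L$-point $t$ of $\Aff$, which is an $S$-bundle over $E_L$.
The logarithmic derivative of $m/r$ is a function on $E_L$ that vanishes at the generic point $b_0$.
So $m/r$ is a first integral, and its divisor comes from an invariant divisor of $E_L$.

A nonempty invariant subvariety of $E_L$ contains a solution over the differentially closed field $\cK$.
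Every solution is a constant translate of $b_0$ and is therefore generic. Thus the divisor is empty.
The line bundle attached to $\chi$ is then trivial on $E_L$. It is trivial on $Y_0$ as well, because $\Pic Y_0=\Pic E$ injects into $\Pic E_L$.
We may therefore choose $m$ to be a unit on $Y$.
Then $vm/m\in\C[t]$, so $m=\ee^Q$ for a polynomial $Q$. Moreover $r$ is a unit on $E_L$, so $r\in L$.
By hypothesis $\deg Q\le1$, that is, $m\in\cP$.

This holds for all characters that are trivial on $S'$. Consequently
\begin{equation*}
  \trdeg_\cP\cP(b)\le\dim E+\dim S'=\trdeg_LL(b).
\end{equation*}
An element of $L$ that is algebraic over $\C(Y)$ is thus algebraic over $\cP$. Lemma~\ref{lem:models}(a) completes the proof.
\end{proof}

\begin{theorem}[Exact schemes at a stable equilibrium]\label{thm:sink}
Let $f$ be rational with an equilibrium whose Jacobian is Hurwitz. The following are equivalent.
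\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item The system has an exact algebraic $k$-step scheme for some $k$.
\item The normalizing map $\psi$ in \eqref{eq:PD} is algebraic.
\item The system has an exact algebraic one-step scheme.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:PD}, (b) implies (c), and (c) implies (a). We assume (a).

For small $\xi$, the solution $x(t)=\psi(N_t\xi)$ is holomorphic on a sector $|\arg t|\le\epsilon$.
The Taylor series of $\psi$ gives an expansion
\begin{equation}\label{eq:expansion}
  x(t)=\sum_\mu p_\mu(t,\xi)\,\ee^{\mu t},
\end{equation}
which is convergent and asymptotic on the sector. The $p_\mu$ are polynomials, and $\mu$ runs through the additive semigroup generated by $0$ and the $\lambda_i$.
Every element of the ring $\mathcal R$ generated by $t$, the $\ee^{ct}$ and the $x_i$ has such an expansion, with exponents in finitely many translates of this semigroup.

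On all but countably many rays $\arg t=\varphi$ of the sector, the numbers $\operatorname{Re}(\mu\ee^{\iu\varphi})$ for a given expansion are distinct and tend to $-\infty$.
A nonzero element of $\mathcal R$ is then asymptotic to a single term $ct^d\ee^{\mu t}$.
Let $y$ be meromorphic on $\C$ and algebraic over $\mathcal R$, and choose a ray that has this property for all coefficients of its equation.
Then $|y|$ grows at most exponentially along the ray.
After division by a dominant coefficient, the equation converges to a nonzero polynomial equation. Hence $y$ has a limit in $\C\cup\{\infty\}$ along the ray.

The growth bound cannot hold for both $\ee^{Q}$ and $\ee^{-Q}$ if $\deg Q\ge2$.
If $\exp_AP$ had coordinates algebraic over $\mathcal R$, it would converge in $A$ along a ray. Its lift $P$ would converge too, so $P$ would be constant.
Lemma~\ref{lem:intersection} therefore applies to $L=\operatorname{Frac}(\mathcal R)^{\alg}$.
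By Theorem~\ref{thm:systems} we have $x_i\in\cT$, so $x_i$ is algebraic over $\cP$.
That is, there is a nontrivial finite relation
\begin{equation}\label{eq:exppoly}
  \sum_{l,m,\mu}\gamma_{lm\mu}\,t^m\ee^{\mu t}\,x_i(t)^l=0 .
\end{equation}

Let $K_1$ be a countable field that contains the coefficients of all $p_\mu$, and choose the coordinates of $\xi$ algebraically independent over $K_1$.
By \eqref{eq:expansion}, the relation \eqref{eq:exppoly} is a homogeneous linear system for $\gamma$ with entries in $K_1[\xi]$.
It therefore has a nonzero solution $\gamma(\xi)$ with entries in $K_1[\xi]$, and with this solution \eqref{eq:exppoly} holds for all small $\xi$.
The functions $t^m\ee^{\mu t}$ are linearly independent. So for some $t>0$ the polynomial $\sum\gamma_{lm\mu}(\xi)t^m\ee^{\mu t}X^l$ in $(\xi,X)$ is nonzero.
Thus $\psi_i\circ N_t$ is algebraic. Since $N_t$ is a polynomial automorphism, $\psi_i$ is algebraic.
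\end{proof}

\section{Model Problems}\label{sec:examples}

\subsection{Mechanical systems with a polynomial potential}
After a linear change of coordinates, a mechanical pH system with constant mass and damping matrices reads
\begin{equation}\label{eq:mechanical}
  \ddot q+R_0\dot q+\nabla V(q)=0,\qquad H=\tfrac12\|\dot q\|^2+V(q),\qquad R_0\succeq0 .
\end{equation}

\begin{corollary}\label{cor:mechanical}
Let $V$ be a real polynomial of degree $d$ in any number of variables.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item If \eqref{eq:mechanical} has an exact algebraic scheme, then $d\le4$ or $d=6$.
\item If \eqref{eq:mechanical} has an equilibrium with a Hurwitz Jacobian, then it has an exact algebraic scheme if and only if $d\le2$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $d\le2$ the flow is affine. Let $d\ge3$, and let $V_d$ be the leading homogeneous part of $V$.
After a rotation, $|V_d|$ attains its maximum on the unit sphere at the first basis vector $e_1$. Then $\nabla V_d(e_1)=c\,e_1$ with $c\ne0$.
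Scale $q$ by $\rho$ and $t$ by $\rho^{-(d-2)/2}$, and let $\rho\to\infty$.
The system converges to $\ddot q+\nabla V_d(q)=0$. The limit has the solution $y(t)e_1$ with
\begin{equation}\label{eq:line}
  y(0)=1,\qquad \dot y(0)=0,\qquad \dot y^2=\frac{2c}{d}\,(1-y^d).
\end{equation}
On this curve $\dd t=\dd y/\dot y$ is a nonzero holomorphic differential.
Its period group $\Pi$ is therefore nonzero, and it is invariant under multiplication by the $d$-th roots of unity.

(a) Take the polynomial $W_1$ of Theorem~\ref{thm:systems}(b) for $q_1$.
In the scaling limit, its leading homogeneous part gives a recurrence for $y$.
By Theorem~\ref{thm:main}, $y$ is theta-algebraic and so has finitely many branches.
For every small $\varpi\in\Pi$, the germ $y(t-\varpi)$ is an analytic continuation of $y$. Hence $\Pi$ is discrete.
A nonzero discrete subgroup of $\C$ has a rotation of order $d\ge3$ only for $d\in\{3,4,6\}$.

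(b) Suppose that there is an exact algebraic scheme.
By Theorem~\ref{thm:sink}, the component $q_1(h;x)$ of $\Phi_h(x)$ is algebraic in $x$ for all small $h$.
For some $M$ and uncountably many $h$, the monomials of degree at most $M$ in $x$ and $q_1(h;x)$ are thus linearly dependent as functions of $x$.
Equivalently, their determinant vanishes at every tuple of initial values.
This determinant is holomorphic in $h$ and in the initial values, so it vanishes for all initial values and all sufficiently small $h$.
The identity is invariant under the scaling and passes to the limit.

Hence $q_1(h;\cdot)$ is algebraic for the limit system.
A holomorphic algebraic function remains algebraic on a coordinate subspace. Restricting to $q=re_1$ and $\dot q=0$, we find that $r\,y(r^{(d-2)/2}h)$ is algebraic in $r$.
So $y$ is an algebraic function of $t$, which contradicts $\Pi\neq0$.
\end{proof}

The degrees $3$, $4$ and $6$ do occur in (a).
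The solutions of $\ddot q+q^{d-1}=0$ with nonzero energy are elliptic functions for $d=3,4$, and their squares are elliptic for $d=6$.
Part (b) shows that the exact algebraic schemes of the Duffing oscillator are lost under any amount of viscous damping: the equation $\ddot q+\gamma\dot q+q+q^3=0$ has none for $\gamma>0$.

\subsection{Nonlinear pendulum}
With $z=\ee^{\iu q}$, the equation $\ddot q+\gamma\dot q+\sin q=0$ becomes the rational system
\begin{equation}\label{eq:pendulum}
  \dot z=\iu zp,\qquad \dot p=\tfrac{\iu}{2}\bigl(z-z^{-1}\bigr)-\gamma p .
\end{equation}
Its algebraic schemes are the schemes that are algebraic in $\cos q$, $\sin q$ and $p$.

\begin{corollary}\label{cor:pendulum}
For $\gamma\ge0$, the system \eqref{eq:pendulum} has an exact algebraic scheme if and only if $\gamma=0$.
\end{corollary}
\begin{proof}
For $\gamma=0$ the generic solution is elliptic, and Theorem~\ref{thm:systems} applies.
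For $\gamma>0$ the Jacobian at $(1,0)$ is Hurwitz. Suppose that there is an exact algebraic scheme.
Scale $(z,p,t)$ by $(\rho^2,\rho,\rho^{-1})$ and argue as in Corollary~\ref{cor:mechanical}(b).
Then $z(h;z_0,p_0)$ is algebraic in $(z_0,p_0)$ for the limit system $\dot z=\iu zp$, $\dot p=\iu z/2$.
But its derivative with respect to $z_0$ at $z_0=0$ is $\ee^{\iu hp_0}$, which is not algebraic.
\end{proof}

\section*{Conclusion}
An analytic function satisfies exact polynomial recurrences for uncountably many step sizes if and only if it is theta-algebraic.
For rational vector fields, this characterizes the existence of exact algebraic schemes with any number of steps and any denominator functions.
Lossless pH systems such as the pendulum and the Duffing oscillator have such schemes because their solutions are elliptic.
At an equilibrium with a Hurwitz Jacobian, the only systems with such a scheme are the Poincar\'e--Dulac normal forms written in algebraic coordinates.

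Two questions are left open.
The first is the classification of systems that have an exact algebraic scheme at one single step size.
The second is whether the conditions of Theorem~\ref{thm:systems} can be decided from the coefficients of the vector field.

\end{document}
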